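\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\NOR}{\operatorname{NOR}}

\begin{document}
\title{Loss Aversion Doubles the Exponent of Inverse Risk-Sensitive Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the time needed to fit the value function of a risk-sensitive agent to demonstrations in the model of Ratliff and Mazumdar. Suppose the value function has $d$ non-redundant parameters and the log-likelihood is to be maximized to within $\eps$. If the family contains loss-averse agents, then the exponent of grid search, which takes time $\eps^{-d}$, is optimal under the Strong Exponential Time Hypothesis. If it contains none and is regular on each side of the reference point, we give an algorithm that takes time $\eps^{-d/2}$, and this exponent is optimal too. Both statements hold for every discount factor. The exact exponent is $1/2$ for the entropic map, $1$ for piecewise linear loss aversion and $3$ for prospect theory. As the discount factor tends to one, the lower bounds extend to learning from the trajectories of an agent who follows the model exactly. Unconditionally, methods that use only the loss and its derivatives need order $\eps^{-d}$ evaluations in both cases.
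\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ystems} that interact with people need models of how people respond to risk. Behavioral economics supplies models with only a few parameters, such as the curvature of the value of gains and the extra weight placed on losses~\cite{tk}. These models have been built into Markov decision processes (MDPs) by applying a value function to the temporal difference~\cite{mn,shen}. Computing the behavior of such an agent is the \emph{forward} problem. Recovering the parameters from behavior is the \emph{inverse} problem.

Shen et al.~\cite{shen} fitted the parameters by sampling the parameter space. Ratliff and Mazumdar~\cite{rm} proposed gradient descent on the negative log-likelihood instead. They showed that the optimal action values are Lipschitz in the parameters and that their gradient solves a fixed-point equation. They also bounded the error of the fitted policy by a sampling term plus a training error. The training error is not controlled by their theory, although their experiments suggest that non-convexity is not the main obstacle.

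This leaves the question of whether any method can guarantee a small training error faster than a sweep of the parameter space. We show that the answer depends on \emph{loss aversion}. With $d$ parameters and tolerance $\eps$, the optimal running time is $\eps^{-d\pm o(1)}$ when loss aversion is present, however slight it is. For regular families without loss aversion it is $\eps^{-d/2\pm o(1)}$. The lower bounds assume the Strong Exponential Time Hypothesis (SETH). They apply to algorithms that are given the whole MDP, and the hard MDPs have size polylogarithmic in $1/\eps$.

The factor of two has a simple source. A loss-averse agent charges a premium for a small fair bet that is proportional to the stake. A choice among $B$ such bets therefore produces a value with $B$ oscillations of height about $1/B$. Without loss aversion, action values are convex in the parameters up to a fixed quadratic, which allows only height about $1/B^2$. We show that an MDP can store a computation in oscillations of either size.

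Section~\ref{sec:model} sets up the model. Section~\ref{sec:inverse} states the algorithm and the lower bounds, and Section~\ref{sec:examples} applies them to the value functions of~\cite{rm}. Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and limitations. Proofs are in the Appendix.

\section{Risk-Sensitive Agents}
\label{sec:model}
We use the model of~\cite{rm}, with reference point and acceptance level zero as in the experiments there.

\subsection{Markov Decision Process}
An MDP has a finite state space $X$ and finite action sets $A(x)$. Each pair $(x,a)$ has a finitely supported distribution of the reward $r\in[-1,1]$ and next state $x'$. The reward may depend on the next state, as~\cite{rm} permits. All data are rational. The discount factor $\gamma\in(0,1)$ is a fixed rational number, and $H=1/(1-\gamma)$.

\subsection{Value Functions}
Let $\Theta\subset\R^d$, $d\ge1$, be a compact box with rational corners and non-empty interior. A \emph{family of value functions} is a map $v:\R\times\Theta\to\R$. The following assumption is in force throughout.

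\begin{ass}\label{ass:v}
The family $v$ has these properties.
\begin{enumerate}
\item[(i)] It is continuous, it is $C^1$ where $y\neq0$, and $v(0,\theta)=0$.
\item[(ii)] For each $R$ there is $C\ge1$ such that, for $0<|y|\le R$ and $\theta\in\Theta$,
\[
\|D_\theta v\|\le C\,D_yv,\qquad D_yv\ge \min\{1,|y|\}^C/C .
\]
\item[(iii)] On bounded sets, it can be evaluated at rational points to within $2^{-k}$ in time polynomial in $k$ and the length of the point.
\item[(iv)] For each $\theta$, the functions $v(\cdot,\theta),D_{\theta_1}v(\cdot,\theta),\dots,D_{\theta_d}v(\cdot,\theta)$ are linearly independent on $[-\frac12,\frac12]\setminus\{0\}$.
\end{enumerate}
\end{ass}

Condition (iv) says that no parameter is redundant. It includes $v$ itself because rescaling $v$ does not change behavior. We call $v$ \emph{regular} if it is $C^2$ with $D_yv>0$ on each of the closed sets $[0,\infty)\times\Theta$ and $(-\infty,0]\times\Theta$. A regular family may have a kink at zero.

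\subsection{Valuation Functions and Loss Aversion}
The valuation $\cV_\theta(Y)$ of a finite lottery $Y$ is the unique $z$ with $\E\,v(Y-z,\theta)=0$. It lies between the smallest and largest outcomes, is monotone in $Y$, and satisfies $\cV_\theta(Y+c)=\cV_\theta(Y)+c$. It is continuous in the outcomes, their probabilities and $\theta$. The equations
\begin{equation}\label{eq:bellman}
Q_\theta(x,a)=\cV_\theta\big(r+\gamma V_\theta(x')\big),\qquad V_\theta(x)=\max_{a\in A(x)}Q_\theta(x,a)
\end{equation}
thus define a $\gamma$-contraction. They have a unique solution, and $|Q_\theta|\le H$.

Let $\varphi_\theta(y)$ be minus the valuation of a fair bet on $\pm y$. This even function is the agent's risk premium. We define loss aversion through first-order risk aversion in the sense of Segal and Spivak~\cite{ss}.

\begin{defn}[Loss-Averse Family]\label{def:la}
The family $v$ is \emph{loss-averse} if there are a non-empty open set $U\subset\Theta$ and constants $\kappa\in(0,1]$ and $y_0>0$ such that $\varphi_\theta(y)\ge\kappa|y|$ for all $\theta\in U$ and $|y|\le y_0$. We set $\chi=1$ if $v$ is loss-averse and $\chi=2$ otherwise.
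\end{defn}

For a regular family, let $m_\pm(\theta)=D_yv(0\pm,\theta)$. Expanding $v(y+\varphi,\theta)+v(-y+\varphi,\theta)=0$ gives, uniformly in $\theta$,
\begin{equation}\label{eq:kink}
\varphi_\theta(y)=\frac{m_-(\theta)-m_+(\theta)}{m_-(\theta)+m_+(\theta)}\,|y|+O(y^2).
\end{equation}
So a regular family is loss-averse exactly when $m_-(\theta)>m_+(\theta)$ for some $\theta$. This is the usual criterion~\cite{kw}.

\section{The Inverse Problem}
\label{sec:inverse}

\subsection{Optimization Problem}
As in~\cite{rm}, the policy and the loss are
\[
\pi_\theta(a|x)=\frac{e^{\beta Q_\theta(x,a)}}{\sum_{a'}e^{\beta Q_\theta(x,a')}},\qquad
\ell(\theta)=-\sum_{x,a}w(x,a)\log\pi_\theta(a|x),
\]
where $w$ is the empirical distribution of the demonstrated state--action pairs. An instance of the \emph{fitting problem} consists of an MDP, the weights $w$, and rationals $0<\eps\le\beta$. The task is to find $\hat\theta\in\Theta$ with
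\begin{equation}\label{eq:fit}
\ell(\hat\theta)\le\min_{\theta\in\Theta}\ell(\theta)+\eps .
\end{equation}
We write $L$ for the bit length of the instance. The family $v$, the box $\Theta$ and $\gamma$ are fixed, and constants may depend on them.

\subsection{A Difference-of-Convex Approach}
Our algorithm rests on a structural property of agents who are not loss-averse.

\begin{prop}\label{prop:convex}
Suppose $v$ is regular and not loss-averse. There is a constant $K$ such that, in every MDP, all the functions $f_{x,a}(\theta)=Q_\theta(x,a)+K\|\theta\|^2$ are convex on $\Theta$.
\end{prop}

Adding the same quantity to every action value leaves the policy unchanged. Hence $\ell/\beta=g_1-g_2$, where
\[
g_1=\sum_{x,a}\frac{w(x,a)}{\beta}\log\sum_{a'}e^{\beta f_{x,a'}},\qquad g_2=\sum_{x,a}w(x,a)f_{x,a}
\]
are both convex. Algorithm~\ref{alg:dc} replaces $g_2$ by each of a small number of supporting planes and solves the resulting convex problems. There $\beps=\eps/\beta$, and $G'$ is a Lipschitz constant for all the $f_{x,a}$. It does not depend on the MDP.

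\begin{algorithm}[h]
\caption{Fitting Without Loss Aversion}\label{alg:dc}
\begin{algorithmic}[1]
\State Let $\mathcal N$ be a grid that is a $\sqrt{\beps}$-net of the $G'$-neighborhood of $\Theta$ in $\R^d$
\For{$\omega\in\mathcal N$}
\State $\theta_\omega\gets\arg\min_{\theta\in\Theta}\ g_2(\theta)+\frac12\|\theta-\omega\|^2$
\State $\theta'_\omega\gets\arg\min_{\theta\in\Theta}\ g_1(\theta)-\langle\omega-\theta_\omega,\theta\rangle$
\EndFor
\State \textbf{return} the $\theta'_\omega$ of smallest loss
\end{algorithmic}
\end{algorithm}

\begin{thm}[Upper Bounds]\label{thm:upper}
\begin{enumerate}
\item[(a)] Grid search solves the fitting problem in time $\poly(L)(\beta/\eps)^d$.
\item[(b)] If $v$ is regular and not loss-averse, a finite-precision implementation of Algorithm~\ref{alg:dc} solves it in time $\poly(L)(\beta/\eps)^{d/2}$.
\end{enumerate}
\end{thm}

Both results are proved in Appendix~\ref{app:upper}.

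\subsection{Complexity}
We use SETH~\cite{ip} in its randomized form: for every $\delta>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $n$ variables in time $O(2^{(1-\delta)n})$. Our main result is that neither exponent in Theorem~\ref{thm:upper} can be lowered.

\begin{thm}[Matching Lower Bounds]\label{thm:lower}
Assume SETH. For every family $v$, every rational $\gamma\in(0,1)$ and every $\delta>0$, no algorithm solves the fitting problem with probability at least $2/3$ in time
\[
\poly(L)\,(\beta/\eps)^{d/\chi-\delta}.
\]
This remains true if $\beta$ is fixed at any positive rational value, or if $\eps$ is fixed at $1/8$. Consequently the optimal exponent is $d$ for every loss-averse family and $d/2$ for every other regular family.
\end{thm}

In outline, the proof encodes a real number as the difference between the values of two states. The agent's valuations of $d$ fixed lotteries serve as coordinates for $\theta$. Repeated oscillating maps extract about $n/d$ bits from each coordinate, and further states test a formula on these $n$ bits. The outcome is a gap of size $2^{-(\chi/d+o(1))n}$ between two actions. The main difficulty is that every chance move is itself valued nonlinearly, using the unknown $\theta$. We therefore use gates that need only inequalities, and show by a topological argument that every bit string is produced by some $\theta$. See Appendices~\ref{app:gates} and~\ref{app:lower}.

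Theorem~\ref{thm:lower} allows arbitrary demonstrations. One might hope that data generated by the model are easier to fit. Consider a \emph{learner} that is given the MDP, an initial state $x_0$, $\beta$ and $\eps$. It may request complete trajectories from $x_0$ under $\pi_{\theta^*}$, for an unknown $\theta^*\in\Theta$. It may also ask for $\pi_{\theta^*}(\cdot|x)$, to any number of digits, at any state it has seen. For every $\theta^*$, with probability at least $2/3$, it must return $\hat\theta\in\Theta$ such that $\pi_{\hat\theta}(\cdot|x_0)$ is within $\eps$ of $\pi_{\theta^*}(\cdot|x_0)$ in total variation.

\begin{thm}[Well-Specified Demonstrations]\label{thm:real}
Assume SETH. For every family $v$ and $\delta>0$ there is $\gamma_0<1$ with the following property. For all fixed rationals $\gamma\in(\gamma_0,1)$ and $\beta>0$, no learner runs in time $\poly(L)(1/\eps)^{d/\chi-\delta}$.
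\end{thm}

The proof, in Appendix~\ref{app:real}, places the computation behind a long sequence of coin tosses. The agent almost never reaches it. Risk sensitivity nevertheless gives it substantial weight in the agent's first decision.

For methods that see only the loss, no complexity hypothesis is needed.

\begin{prop}[Gradient Methods]\label{prop:oracle}
For every family $v$, suppose a randomized algorithm accesses the instance only through the values and derivatives of $\ell$ at points it chooses, and achieves~\eqref{eq:fit} with probability at least $2/3$. If $\eps\le1/8$ and $\eps/\beta$ is small enough, it needs $\Omega((\beta/\eps)^d)$ queries in the worst case, even on MDPs with a bounded number of states.
\end{prop}

This covers the gradient method of~\cite{rm} with any rule for line search and restarts based on the loss. Algorithm~\ref{alg:dc} avoids the bound by evaluating $g_1$ and $g_2$ separately. The proof is in Appendix~\ref{app:oracle}.

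\section{Examples}
\label{sec:examples}
Table~\ref{tab:exp} gives the exponents for the four value functions considered in~\cite{rm}. All four satisfy parts (i) and (iii) of Assumption~\ref{ass:v}, and regularity implies part (ii) by compactness. We check the remaining conditions below.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|l|c|}
\hline
\textbf{Value function}&$d$&\textbf{Parameter box}&\textbf{Exponent}\\
\hline\hline
Entropic&1&any&$1/2$\\\hline
Piecewise linear&1&$\theta>0$ somewhere&$1$\\
&&otherwise&$1/2$\\\hline
Lipschitz prospect&3&$m_->m_+$ somewhere&$3$\\
&&otherwise&$3/2$\\\hline
Prospect&3&$\zeta_+>\zeta_-$ somewhere&$3$\\\hline
\end{tabular}
\caption{Optimal exponent of $\beta/\eps$ for the fitting problem under SETH.}
\label{tab:exp}
\end{table}

\subsection{Entropic and Piecewise Linear Agents}
Normalize the entropic map as $v=(e^{\theta y}-1)/\theta$, with $v=y$ at $\theta=0$. It is regular and has no kink. Part (iv) holds because $v=y+O(y^2)$ and $D_\theta v=y^2/2+O(y^3)$.

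The function $v=y-\theta|y|$ of~\cite{mn}, with $\Theta\subset(-1,1)$, is regular. Part (iv) holds because $y$ and $|y|$ are independent. Here $\varphi_\theta(y)=\theta|y|$, so the exponent jumps from $1/2$ to $1$ as soon as $\Theta$ contains a positive number.

\subsection{Prospect Agents}
Fix a rational $c\ge0$. For $\theta=(\lambda,\zeta_+,\zeta_-)\in\Theta\subset(0,\infty)^3$, let
\[
v(y,\theta)=\begin{cases}(y+c)^{\zeta_+}-c^{\zeta_+},&y\ge0,\\ -\lambda\big((c-y)^{\zeta_-}-c^{\zeta_-}\big),&y<0.\end{cases}
\]
The parameter $\lambda$ is the ratio $k_-/k_+$ of the two scale parameters of~\cite{rm}. The functions $1$, $t^\zeta$ and $t^\zeta\log t$ are independent on every interval. In a linear relation as in (iv), the half-line $y>0$ therefore forces the coefficients of $v$ and $D_{\zeta_+}v$ to vanish. The half-line $y<0$ then does the same for the other two.

For $c>0$ this is the Lipschitz prospect function introduced in~\cite{rm}. It is regular, with $m_+=\zeta_+c^{\zeta_+-1}$ and $m_-=\lambda\zeta_-c^{\zeta_--1}$.

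For $c=0$ it is the classical prospect function. Part (ii) holds because $D_yv$ is a multiple of a power of $|y|$, and the nonzero ratios $|D_{\theta_j}v|/D_yv$ are $|y|/(\lambda\zeta_-)$ and $|y\log|y||/\zeta_\pm$. Near a point with $\zeta_+>\zeta_-$ we have $v(3y/2,\theta)+v(-y/2,\theta)<0$ for all small $y>0$, uniformly in $\theta$. Thus Definition~\ref{def:la} holds with $\kappa=1/2$.

In both cases the exponent is $3$ on any box whose interior contains the estimate $(2.25,0.88,0.88)$ of Tversky and Kahneman~\cite{tk}. The probability of a binary choice can be estimated to within $\eps$ from $O(\eps^{-2})$ trajectories. By Theorem~\ref{thm:real}, finding prospect parameters that reproduce it can take time $\eps^{-3+\delta}$ when $\gamma$ is close to one.

\section{Related Work}
\label{sec:related}
The closest work is~\cite{rm}, which builds on the gradient method of Neu and Szepesv\'ari~\cite{ns}. Other approaches to inferring risk attitudes use coherent risk measures~\cite{singh}, interactive questions~\cite{ccj}, or utilities of the total return~\cite{lm}. They concern different behavioral models and give algorithms, identifiability results or statistical guarantees. For risk-neutral, entropy-regularized agents, Schlaginhaufen and Kamgarpour~\cite{sk} obtain fast statistical rates. They show that the likelihood is non-convex in general and leave its tractability open; our theorems do not cover that model. We know of no earlier running-time lower bound for the problem of~\cite{rm}, and no earlier guarantee for it that improves on grid search.

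Several ingredients are borrowed. Approximating a convex function by $O(\eps^{-d/2})$ planes goes back to Dudley~\cite{dudley}, and the net in Algorithm~\ref{alg:dc} is a form of his construction. Its line~4 is a step of the difference-of-convex algorithm~\cite{dca}. Global optimization by polyhedral approximation of one convex component is studied in~\cite{pu,pirani}, with iteration bounds of the same form in~\cite{pirani}. What is new in Theorem~\ref{thm:upper}(b) is that the loss has this structure.

Composing sawtooth maps and extracting bits are standard in the theory of neural networks~\cite{telgarsky,bmm}, as is writing a network as a difference of two convex ones~\cite{znl}. The coin tosses in Theorem~\ref{thm:real} are inspired by Dillenberger's analysis of the cost of gradually resolved uncertainty~\cite{dill}. The counting step in Proposition~\ref{prop:oracle} is the classical one for Lipschitz optimization~\cite{ny}.

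\section{Discussion}
\label{sec:discussion}
For loss-averse agents, Lipschitz continuity in the parameters, established in~\cite{rm}, already yields the best possible worst-case exponent. For other regular agents the exponent can be halved, but only by looking beyond the loss and its gradient.

These are worst-case statements and do not conflict with good performance on particular MDPs. Our hard instances have $O(\log(\beta/\eps))$ actions per state and contain decisions that are not observed. We have not determined the exponent when every decision is observed, or for the learning problem of Theorem~\ref{thm:real} at a given discount factor. For the classical prospect function on boxes where $\zeta_+\le\zeta_-$ throughout, our results place the exponent only between $3/2$ and $3$.

\appendix
\subsection{Proofs of Proposition~\ref{prop:convex} and Theorem~\ref{thm:upper}}
\label{app:upper}
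We first record the form of the Lipschitz estimate of~\cite{rm} that we need.

\begin{lem}\label{lem:lip}
There is a constant $G$ such that, in every MDP, each $Q_\theta(x,a)$ is $G$-Lipschitz in $\theta$. For rational $\theta$, it can be computed to within $\eta$ in time polynomial in $L$, $\log(1/\eta)$ and the length of $\theta$.
\end{lem}
\begin{IEEEproof}
Take $C$ from Assumption~\ref{ass:v}(ii) with $R=2H+1$. Let $\theta,\theta+\xi\in\Theta$ with $0<\|\xi\|\le1/C$, and let $|y|\le2H$. The continuous function $t\mapsto v(y+tC\|\xi\|,\theta+t\xi)$ has a non-negative derivative at all but at most one point of $[0,1]$. So $v(y+C\|\xi\|,\theta+\xi)\ge v(y,\theta)$. For $|Y|\le H$ this gives $\cV_{\theta+\xi}(Y)\ge\cV_\theta(Y)-C\|\xi\|$. By symmetry and subdivision of segments, $\cV_\theta(Y)$ is $C$-Lipschitz in $\theta$. Now~\eqref{eq:bellman} gives
\[
\|Q_\theta-Q_{\theta'}\|_\infty\le\gamma\|Q_\theta-Q_{\theta'}\|_\infty+C\|\theta-\theta'\|,
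\]
so $G=CH$ works.

For $\eta\le1$, the lower bound on $D_yv$ gives $v(y+\eta,\theta)-v(y,\theta)\ge(\eta/2)(\eta/4)^C/C$. Thus $O(\log(2/\eta))$ bits of precision determine the sign of $\E v(Y-z,\theta)$ whenever $|z-\cV_\theta(Y)|\ge\eta$. Bisection then computes valuations, and $O(\log(2/\eta))$ rounds of value iteration compute $Q_\theta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:convex}]
By~\eqref{eq:kink}, $m_-\le m_+$ on $\Theta$. Restrict $v$ to a segment in $[-2H,2H]\times\Theta$ with unit direction $(\xi_y,\xi_\theta)$. The restriction has a uniformly bounded second derivative except where it crosses $y=0$. Since $D_\theta v(0,\theta)=0$, its derivative jumps there by $(m_+-m_-)|\xi_y|\ge0$. Hence $v+K_0(y^2+\|\theta\|^2)$ is convex on this set for some $K_0$. Let $\mu>0$ be a lower bound for $D_yv$ on the same set.

Let $\theta^\pm=\theta\pm\xi\in\Theta$, and put
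\[
b=\max_{x,a}\Big(Q_\theta(x,a)-\tfrac12Q_{\theta^+}(x,a)-\tfrac12Q_{\theta^-}(x,a)\Big).
\]
Suppose $b>0$ and fix a maximizing pair $(x,a)$. Let $y=r+\gamma V_\theta(x')-Q_\theta(x,a)$. Define $y^\pm$ likewise at $\theta^\pm$, and let $\bar y=(y^++y^-)/2$. All four lie in $[-2H,2H]$. Since $V_\theta\le(V_{\theta^+}+V_{\theta^-})/2+b$, we have $y\le\bar y-(1-\gamma)b$. Lemma~\ref{lem:lip} gives $|y^+-y^-|/2\le2G\|\xi\|$. Using $\E v(y^\pm,\theta^\pm)=0$ and the convexity above,
\[
0=\E v(y,\theta)\le\E v(\bar y,\theta)-\mu(1-\gamma)b\le K_0(1+4G^2)\|\xi\|^2-\mu(1-\gamma)b .
\]
So $b\le K\|\xi\|^2$ for any integer $K\ge K_0(1+4G^2)H/\mu$. This says that each continuous function $f_{x,a}$ is midpoint convex, and hence convex.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}.a]
The function $\ell/\beta$ is $2G$-Lipschitz. Evaluate it to within $\beps/4$ on a grid of covering radius $\beps/(8G)$, and return the best point.
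\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}.b]
A convex function with bounded Lipschitz constant on $\Theta$ can be minimized to within $\eta$ using $\poly(\log(1/\eta))$ approximate evaluations. In one dimension, use ternary search with evaluation error $\eta'$. By convexity, discarding an outer third raises the minimum by at most $2\eta'$, and $O(\log(1/\eta))$ rounds suffice. In fixed dimension, apply this recursively to the minimum over the remaining coordinates, which is again convex and Lipschitz. With Lemma~\ref{lem:lip}, each pass through the loop therefore takes time $\poly(L)$ at accuracy $\beps^{O(1)}$. There are $O(\beps^{-d/2})$ passes.

Let $\theta^\circ$ minimize $\ell$. The convex $G'$-Lipschitz function $g_2$ has a subgradient $p^\circ$ at $\theta^\circ$ of norm at most $G'$. Choose $\omega\in\mathcal N$ within $\sqrt{\beps}$ of $\theta^\circ+p^\circ$. Let $\theta_\omega$ be the exact minimizer in line~3 and let $p=\omega-\theta_\omega$. By its optimality condition, the affine function $a(\theta)=g_2(\theta_\omega)+\langle p,\theta-\theta_\omega\rangle$ satisfies $a\le g_2$ on $\Theta$. Moreover,
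\[
g_2(\theta^\circ)-a(\theta^\circ)\le\langle p^\circ-p,\theta^\circ-\theta_\omega\rangle\le\tfrac14\|\theta^\circ+p^\circ-\omega\|^2\le\beps/4 .
\]
The objective in line~3 is strongly convex, so we can compute $p$ to within $\beps/(8\operatorname{diam}\Theta)$. Solving line~4 to within $\beps/8$ then minimizes $g_1-a$ to within $\beps/4$. Therefore
\[
(g_1-g_2)(\theta'_\omega)\le(g_1-a)(\theta'_\omega)\le(g_1-a)(\theta^\circ)+\beps/4\le(g_1-g_2)(\theta^\circ)+\beps/2 .
\]
Evaluating $\ell/\beta$ to within $\beps/4$ in line~6 gives~\eqref{eq:fit}.
\end{IEEEproof}

\subsection{Gates for the Lower Bounds}
\label{app:gates}
We begin with the way a chance move transmits differences in value.

\begin{lem}\label{lem:trans}
Let $Y$ take the value $y_i$ with probability $p_i$, where values may repeat. Suppose $|y_i-\cV_\theta(Y)|>\sigma$ for all $i$. Let all entries of the vectors $z^+$ and $z^-$ lie in one interval of length $\sigma$. Then
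\begin{equation}\label{eq:weights}
\cV_\theta(Y+z^+)-\cV_\theta(Y+z^-)=\sum_iq_i(z_i^+-z_i^-),\qquad
q_i=\frac{p_iD_yv(\tilde y_i,\theta)}{\sum_jp_jD_yv(\tilde y_j,\theta)},
\end{equation}
for some $\tilde y_i$ within $\sigma$ of $y_i-\cV_\theta(Y)$.
\end{lem}
\begin{IEEEproof}
For $z$ on the segment from $z^-$ to $z^+$, the number $\cV_\theta(Y+z)-\cV_\theta(Y)$ lies between the extreme entries of $z$. So $\tilde y_i=y_i+z_i-\cV_\theta(Y+z)$ is within $\sigma$ of $y_i-\cV_\theta(Y)$, and is nonzero. By the implicit function theorem, $z\mapsto\cV_\theta(Y+z)$ has gradient $(q_i)$ there. Apply the mean value theorem.
\end{IEEEproof}

\subsubsection{Choice of lotteries}
If $\chi=1$, take $U$, $y_0$ and a rational $\kappa$ from Definition~\ref{def:la}. If $\chi=2$, let $U$ be the interior of $\Theta$ and $y_0=1$. There is a $\theta_0\in U$ at which $v(\cdot,\theta_0)$ is not linear on $[-\frac12,\frac12]$. Otherwise each $D_{\theta_j}v$ would be a multiple of $v$ there, contrary to Assumption~\ref{ass:v}(iv). We fix three kinds of lotteries, all with outcomes in $[-\frac12,\frac12]$.

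The \emph{fair coin} pays $\pm\frac12$. Its valuation stays in a compact subset of $(-\frac12,\frac12)$ as $\theta$ ranges over $\Theta$. For small $\sigma>0$, the points $\tilde y_i$ in Lemma~\ref{lem:trans} therefore lie in a compact set that avoids zero. Hence there is a rational $c_0\in(0,1]$ such that
\begin{equation}\label{eq:fair}
q_i\ge c_0p_i\qquad\text{for all }\theta\in\Theta,
\end{equation}
however the two outcomes are split into events $i$.

The \emph{tilted coin} pays $y_1$ (heads) with probability $p$ and $y_2$ otherwise. By nonlinearity, we can choose $y_1,y_2$ of opposite signs with $D_yv(y_1,\theta_0)>D_yv(y_2,\theta_0)$. Choose $p\in(0,1)$ so that the valuation at $\theta_0$ is zero. Then~\eqref{eq:weights} with $\tilde y_i=y_i$ gives $q_1>p$. By continuity, we may make $y_1,y_2,p$ rational and find a rational $\nu>0$ and an open neighborhood $U_0\subset U$ of $\theta_0$ such that, for small $\sigma$, Lemma~\ref{lem:trans} applies with
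\begin{equation}\label{eq:tilt}
q_1\ge p+2\nu\qquad\text{for all }\theta\in U_0 .
\end{equation}
Note that $\nu$ does not depend on $\gamma$. Fix $\sigma\le y_0$ small enough for both~\eqref{eq:fair} and~\eqref{eq:tilt}.

The \emph{probes} provide coordinates for $\theta$. Consider a lottery on $y>0>y'$ whose valuation at $\theta_0$ is zero. By implicit differentiation, the gradient of its valuation at $\theta_0$ is a positive multiple of
\[
\frac{D_\theta v(y,\theta_0)}{v(y,\theta_0)}-\frac{D_\theta v(y',\theta_0)}{v(y',\theta_0)} .
\]
If some $\xi\ne0$ were orthogonal to all these vectors, then $\langle\xi,D_\theta v\rangle/v$ would be constant, contrary to Assumption~\ref{ass:v}(iv). So $d$ such lotteries have independent gradients, and this persists when we perturb them to have rational data. Let $u(\theta)\in\R^d$ list their valuations. The inverse function theorem gives a rational vector $\bar u$, a rational $\rho\in(0,1]$ and a continuous map $\vartheta:[0,\rho]^d\to U_0$ with
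\begin{equation}\label{eq:chart}
u(\vartheta(z))=\bar u+\gamma z .
\end{equation}

\subsubsection{Layers and signals}
Our MDPs consist of layers $X_0,X_1,\dots$. The layer $X_0$ is one absorbing state with reward zero, and all actions in $X_t$ lead to $X_{t-1}$. Rewards in $X_1$ lie in $[-\frac12,\frac12]$. Every later layer $X_t$ is of one of two types.
\begin{itemize}
\item In a \emph{quiet} layer, all rewards have absolute value at most $\gamma^t$.
\item In a \emph{noisy} layer, each state has one action, and all these actions pay the same coin.
\end{itemize}
Let $S_t$ be the difference between the largest and smallest values of $V_\theta$ on $X_t$. Then $S_1\le1$. Monotonicity and translation invariance give $S_t\le\gamma S_{t-1}+2\gamma^t$ for a quiet layer and $S_t\le\gamma S_{t-1}$ for a noisy one. Hence
\begin{equation}\label{eq:spread}
S_t\le2t\gamma^{t-1}\qquad\text{for all }\theta\in\Theta .
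\end{equation}
Fix $t_0\ge1$ such that this bound is at most $\sigma$ for all $t\ge t_0$. Lemma~\ref{lem:trans} can then be used in noisy layers above $X_{t_0}$.

A \emph{signal} is an ordered pair $(x^+,x^-)$ of states in one layer $X_t$. We identify it with the function
\[
s(\theta)=\gamma^{-t}\big(V_\theta(x^+)-V_\theta(x^-)\big).
\]
Swapping the two states negates the signal. To copy it to the next layer, add two states that move to $x^+$ and $x^-$ respectively. They pay zero in a quiet layer and the coin in a noisy layer. In both cases the signal is unchanged.

For each $j\le d$, put in $X_1$ a state that pays probe $j$ and a state that pays $\bar u_j$. This gives \emph{input signals} $s_j=(u_j-\bar u_j)/\gamma$. By~\eqref{eq:chart}, $s_j(\vartheta(z))=z_j$. Copy them up to $X_{t_0}$. All gates are placed above that layer.

\subsubsection{Basic gates}
Each of the following operations adds two states in $X_{t+1}$.
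\begin{itemize}
\item \emph{Shift} (quiet). Copy the signal, but pay $\gamma^{t+1}c$ on the move to $x^+$, where $|c|\le1$. The result is $s+c$.
\item \emph{Positive part} (quiet). The first new state chooses between $x^+$ and $x^-$, and the second moves to $x^-$. Rewards are zero. The result is $s_+=\max\{s,0\}$.
\item \emph{Mix} (noisy). Given signals $s_1,\dots,s_m$, both new states pay the fair coin and independently draw a uniform index $i$. They move to $x_i^+$ and $x_i^-$ respectively. By Lemma~\ref{lem:trans} and~\eqref{eq:fair}, the result is $\sum_iq_is_i$ for some weights $q_i\ge c_0/m$.
\end{itemize}
For $h\in(0,1]$, four layers thus produce the signal
\[
\NOR_h(s_1,\dots,s_m)=\Big(c_0h/m-\sum_iq_i\,(s_i)_+\Big)_+ .
\]
The weights depend on $\theta$ and on the inputs. Even so, for every $\theta\in\Theta$ this signal is non-negative and satisfies
\begin{equation}\label{eq:nor}
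\NOR_h(s_1,\dots,s_m)=\begin{cases}c_0h/m&\text{if all }s_i\le0,\\0&\text{if some }s_i\ge h.\end{cases}
\end{equation}
Gates of the same kind can share layers, and signals needed later are copied alongside them.

\subsubsection{The oscillating gate}
This is the only gate that uses loss aversion.

\begin{lem}\label{lem:osc}
There is a rational $c_1\in(0,1]$ with the following property. Let $B\ge2$ be an integer and $h>0$ a rational with $3Bh\le1$. There is a gate with $O(1)$ layers and $O(B)$ transitions that maps a signal $s$ to $Z(s,\theta)$, where $Z$ is continuous. For $\theta\in U_0$ and $k=0,\dots,B-1$,
\[
Z(3kh,\theta)\ge c_1h/B^{\chi-1},\qquad Z((3k+1)h,\theta)\le0 .
\]
\end{lem}
\begin{IEEEproof}
In both constructions below, every path through the gate ends at one of the two input states $x^\pm$. Adding a constant to both of their values adds the same amount to all states in any one layer of the gate. So the output is a continuous function of $s$ and $\theta$ alone. It is defined for every $s$ by assigning values to $x^\pm$. For $s\in[0,1]$, the bound~\eqref{eq:spread} holds for these values and hence throughout the gate.

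Suppose $\chi=2$. Mix the $B$ signals $\NOR_h(s-3kh,\,3kh-s)$. At $s=3kh$ one of them equals $c_0h/2$, so $Z\ge c_0^2h/(2B)$. At $s=(3k+1)h$ they all vanish. Take $c_1=c_0^2/2$.

Suppose $\chi=1$. We use a single quiet layer $X_t$. For $g\in[0,1]$, let \emph{bet $g$} be the following action. With probability $\frac12$ it pays $-\gamma^tg/2$ and moves to $x^+$. Otherwise it pays $\gamma^tg/2$ and moves to $x^-$. Its action value is exactly
\[
\tfrac\gamma2\big(V_\theta(x^+)+V_\theta(x^-)\big)-\varphi_\theta\big(\gamma^t(s-g)/2\big).
\]
The first new state offers the bets $3kh$ and the second offers the bets $(3k+1)h$, for $0\le k<B$. Thus
\[
Z=\gamma^{-t}\Big[\min_k\varphi_\theta\big(\gamma^t(s-(3k+1)h)/2\big)-\min_k\varphi_\theta\big(\gamma^t(s-3kh)/2\big)\Big].
\]
For $s\in[0,1]$, all arguments have absolute value at most $\gamma^t\le\sigma\le y_0$, so Definition~\ref{def:la} applies. At $s=3kh$, the second minimum is zero and the first is at least $\kappa\gamma^th/2$. At $s=(3k+1)h$, the first is zero and the second is non-negative. Take $c_1=\kappa/2$.
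\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We use the Poincar\'e--Miranda theorem~\cite{kulpa}. It states that a continuous map $F$ from a box $\prod_i[a_i,b_i]\subset\R^N$ to $\R^N$ has a zero if, for each $i$, $F_i\ge0$ on the face $z_i=a_i$ and $F_i\le0$ on the face $z_i=b_i$.

Consider a CNF formula of fixed clause width with $n$ variables and $m\ge1$ distinct clauses, so that $m=\poly(n)$. We may assume that no clause is empty or tautological. In particular, some assignment falsifies the formula.

\begin{prop}\label{prop:circuit}
In time $\poly(n)$ one can construct a layered MDP with top layer $X_D$, a signal $J$ in that layer, and a rational $\tau_0$, such that $D=O(n/\log n)$, $\tau_0=2^{-(\chi/d+o(1))n}$, and:
\begin{enumerate}
\item[(a)] if the formula is unsatisfiable, then $J=0$ on all of $\Theta$;
\item[(b)] if it is satisfiable, then $J$ takes both values $0$ and $\tau_0$ on $U_0$.
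\end{enumerate}
\end{prop}
\begin{IEEEproof}
\emph{Construction.} Let $b=\lceil\log_2n\rceil$, $B=2^b$ and $T=\lceil n/(db)\rceil$. After adding dummy variables, split the variables into blocks $(j,i)$ of size $b$, where $j\le d$ and $i\le T$. Identify the assignments to a block with the digits $k\in\{0,\dots,B-1\}$. Set
\[
h_1=\frac{\rho}{3B},\qquad h_{i+1}=\frac{c_1h_i}{3B^\chi},\qquad I_{i,k}=[3kh_i,(3k+1)h_i].
\]
Starting from the input signals $s_{j,1}=s_j$, define $s_{j,i+1}=Z_i(s_{j,i},\theta)$ for $i<T$. Here $Z_i$ is the gate of Lemma~\ref{lem:osc} with $h=h_i$. For each block and digit, form
\[
W_{j,i,k}=\NOR_{h_i}\big(3kh_i-s_{j,i},\ s_{j,i}-(3k+1)h_i\big).
\]
By~\eqref{eq:nor}, $W_{j,i,k}\ge h':=c_0h_T/2$ when $s_{j,i}\in I_{i,k}$. It vanishes unless $(3k-1)h_i<s_{j,i}<(3k+2)h_i$. These open intervals are disjoint. So for every $\theta\in\Theta$, each block has at most one digit with $W_{j,i,k}>0$.

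For a clause $C$, let $E_C$ be the set of triples $(j,i,k)$ such that giving block $(j,i)$ the assignment $k$ makes a literal of $C$ true. Then $1\le|E_C|\le dTB$. Put $h''=c_0h'/(dTB)$ and $\tau_0=c_0h''/m$, and form
\[
N_C=\NOR_{h'}(W_e:e\in E_C),\qquad J=\NOR_{h''}(N_C:C\text{ a clause}).
\]
The MDP has $O(T)$ layers and $\poly(n)$ transitions, and its data have $O(n)$ bits each. Also $\log_2(1/\tau_0)=\chi bT+O(T+\log n)=\chi n/d+O(n/\log n)$.

\emph{Part (a).} Suppose $J(\theta)>0$ for some $\theta\in\Theta$. Then $N_C<h''$ for every clause $C$, so $W_e>0$ for some $e\in E_C$. Give each block its unique digit with $W>0$, or any digit if there is none. This assignment satisfies every clause.

\emph{Part (b).} Fix any assignment, with digits $k_{j,i}$. We claim that some $\theta\in U_0$ has $s_{j,i}(\theta)\in I_{i,k_{j,i}}$ for all $(j,i)$. For $z$ in the box $\prod_{j,i}I_{i,k_{j,i}}$, let $\theta(z)=\vartheta(z_{1,1},\dots,z_{d,1})$. This is defined because $I_{1,k}\subset[0,\rho]$. Set
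\[
F_{j,i}(z)=Z_i(z_{j,i},\theta(z))-z_{j,i+1}\quad(i<T),\qquad F_{j,T}(z)=3k_{j,T}h_T-z_{j,T}.
\]
For $i<T$ we have $0\le z_{j,i+1}\le3Bh_{i+1}=c_1h_i/B^{\chi-1}$. By Lemma~\ref{lem:osc}, $F_{j,i}\ge0$ when $z_{j,i}$ is at its left endpoint, and $F_{j,i}\le0$ when it is at its right endpoint. The same plainly holds for $i=T$. So $F$ has a zero $z$. Induction on $i$ gives $s_{j,i}(\theta(z))=z_{j,i}$, which proves the claim.

At this $\theta$, we have $W_{j,i,k}\ge h'$ for $k=k_{j,i}$ and $W_{j,i,k}=0$ otherwise. Hence $N_C=0$ for satisfied clauses and $N_C\ge h''$ for the others. A satisfying assignment therefore gives $J=\tau_0$, and a falsifying one gives $J=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\delta<d/\chi$. Add a state $x_0$ with two actions, $+$ and $-$, that pay zero and lead to the two states of $J$. The gap between them is
\[
\Delta(\theta):=Q_\theta(x_0,+)-Q_\theta(x_0,-)=\gamma^{D+1}J(\theta).
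\]
Let $\tau=\gamma^{D+1}\tau_0=2^{-(\chi/d+o(1))n}$. Take any $\beta\le1/\tau$ of length $\poly(n)$, and set $\eps=\beta\tau/8$. For large $n$ this allows any fixed $\beta$. The choice $\beta=1/\tau$ gives $\eps=1/8$. Let the only demonstration be $(x_0,+)$, so that $\ell=\log(1+e^{-\beta\Delta})$.

We use the elementary bounds
\begin{equation}\label{eq:logistic}
\log(1+e^{-t})\ge\log2-t/2\quad(t\in\R),\qquad\log(1+e^{-t})\le\log2-t/4\quad(0\le t\le1).
\end{equation}
If the formula is satisfiable, then $\min\ell\le\log2-\beta\tau/4$. Any solution of~\eqref{eq:fit} then has $\ell(\hat\theta)\le\log2-\beta\tau/8$, and so $\Delta(\hat\theta)\ge\tau/4$. If the formula is unsatisfiable, then $\Delta(\hat\theta)=0$. By Lemma~\ref{lem:lip}, we can round $\hat\theta$ to $O(n)$ bits and distinguish these cases in time $\poly(n)$.

Since $L=\poly(n)$, an algorithm with the stated running time would decide satisfiability in time
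\[
\poly(n)\,(8/\tau)^{d/\chi-\delta}=2^{(1-\chi\delta/d+o(1))n}.
\]
The saving $\chi\delta/d$ does not depend on the clause width, which contradicts SETH.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:real}}
\label{app:real}
\begin{IEEEproof}
Again assume $\delta<d/\chi$. Start from Proposition~\ref{prop:circuit}, and let $(x^+,x^-)$ be the states of $J$. Add a state $x^\circ\in X_D$ that leads to the absorbing state through a chain of states with one action each, as in a copy.

Let $M=\lceil n/\nu^2\rceil$. Add $M$ noisy layers that pay the tilted coin. For $1\le t\le M$, the layer $X_{D+t}$ has states $(\pm,t,i)$, where $t$ tosses remain and $0\le i\le M-t$ heads have been seen. From $(\pm,t,i)$, heads leads to $(\pm,t-1,i+1)$ and tails to $(\pm,t-1,i)$. Here $(\pm,0,i)$ stands for $x^\pm$ if $i\ge(p+\nu)M$, and for $x^\circ$ otherwise. The initial state $x_0$ has two actions that pay zero and lead to $(\pm,M,0)$. Let $\Delta$ be their gap, and let $\tau=\gamma^{D+M+1}\tau_0$.

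\emph{The circuit is rarely visited.} Hoeffding's inequality bounds the probability that a binomial variable with $M$ trials deviates from its mean by at least $\nu M$ in a given direction by $e^{-2\nu^2M}\le e^{-2n}$. So under any policy, a trajectory reaches $x^+$ or $x^-$ with probability at most $e^{-2n}$.

\emph{The circuit determines the first decision.} If $J(\theta)=0$, then corresponding states of the two branches have equal values, and $\Delta(\theta)=0$. Now let $\theta\in U_0$, and let $s_{t,i}$ be the signal $((+,t,i),(-,t,i))$. By Lemma~\ref{lem:trans} and~\eqref{eq:tilt},
\[
s_{t,i}=q_{t,i}\,s_{t-1,i+1}+(1-q_{t,i})\,s_{t-1,i},\qquad p+2\nu\le q_{t,i}\le1,
\]
with $s_{0,i}=J(\theta)$ for $i\ge(p+\nu)M$ and $s_{0,i}=0$ otherwise. Thus $s_{M,0}$ is $J(\theta)$ times the probability of at least $(p+\nu)M$ heads, in a process where each toss has conditional probability at least $p+2\nu$ of heads. Coupling with a binomial variable gives $s_{M,0}\ge(1-e^{-2n})J(\theta)\ge J(\theta)/2$.

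It follows that $\Delta\equiv0$ if the formula is unsatisfiable. If it is satisfiable, then $\Delta$ takes the value $0$ and a value at least $\tau/2$. By continuity, some $\theta^*\in\Theta$ then has $\Delta(\theta^*)=\tau/2$ exactly.

\emph{Simulation.} We can imitate this agent without knowing $\theta^*$. Its probability of choosing $+$ at $x_0$ is the known number $1/(1+e^{-\beta\tau/2})$. Every other state on a trajectory that avoids $x^\pm$ has a single action. Run the learner with $\eps=\beta\tau/20$ on trajectories generated in this way, sampling the first action to $3n$ bits of precision. Reject if a trajectory reaches $x^\pm$ or the learner exceeds its time bound. That bound is $2^{(\alpha+o(1))n}$, where
\[
\alpha=\Big(\frac d\chi-\delta\Big)\Big(\frac\chi d+\frac{\log_2(1/\gamma)}{\nu^2}\Big).
\]
Since $\nu$ does not depend on $\gamma$, there is $\gamma_0<1$ such that $\alpha<1$ for all $\gamma>\gamma_0$. For large $n$ the learner then requests at most $2^n$ trajectories. On a satisfiable formula, the simulation is therefore within $o(1)$ in total variation of a true run with parameter $\theta^*$. It costs only a factor $\poly(n)$ more time, because digits of the exponential function can be computed in quasi-linear time.

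For large $n$ we have $\beta\tau\le1$, and hence $\pi_{\theta^*}(+|x_0)\ge\frac12+\beta\tau/10$. A successful learner returns $\hat\theta$ with $\pi_{\hat\theta}(+|x_0)\ge\frac12+\beta\tau/20$. The logistic function has slope at most $1/4$, so $\Delta(\hat\theta)\ge\tau/5$. Compute $\Delta(\hat\theta)$ to within $\tau/20$, and accept if the result exceeds $\tau/10$. This never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $2/3-o(1)$. As $\alpha<1$ does not depend on the clause width, SETH fails.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:oracle}}
\label{app:oracle}
\begin{IEEEproof}
For $h\in(0,1]$ and $z\in\mathcal Z=(3h\mathbb Z)^d\cap[0,\rho]^d$, apply $\NOR_h$ to the $2d$ signals $\pm(s_j-z_j)$. This takes a bounded number of states, and the output lies in a fixed layer $X_D$. Add $x_0$ and one demonstration as in the proof of Theorem~\ref{thm:lower}. Choose $h$ so that $\gamma^{D+1}c_0h/(2d)=8\eps/\beta$. Then $|\mathcal Z|=\Omega((\beta/\eps)^d)$.

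The sets $K_z=\{\theta:\max_j|s_j(\theta)-z_j|\le h\}$ are closed and pairwise disjoint. By~\eqref{eq:nor}, the loss of instance $z$ equals $\log2$ outside $K_z$. By~\eqref{eq:logistic}, it is at most $\log2-2\eps$ at $\vartheta(z)$. So every solution of~\eqref{eq:fit} lies in $K_z$.

Suppose the algorithm makes at most $N$ queries. Fix its random bits and run it on the constant function $\log2$. Its queries and its output meet at most $N+1$ of the sets $K_z$. On every other instance it receives the same answers and fails. Averaging over $z$ and the random bits gives $(N+1)/|\mathcal Z|\ge2/3$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{tk} A.~Tversky and D.~Kahneman, ``Advances in prospect theory: Cumulative representation of uncertainty,'' \emph{J.~Risk and Uncertainty}, vol.~5, pp.~297--323, 1992.
\bibitem{mn} O.~Mihatsch and R.~Neuneier, ``Risk-sensitive reinforcement learning,'' \emph{Machine Learning}, vol.~49, pp.~267--290, 2002.
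\bibitem{shen} Y.~Shen, M.~J. Tobia, T.~Sommer, and K.~Obermayer, ``Risk-sensitive reinforcement learning,'' \emph{Neural Computation}, vol.~26, pp.~1298--1328, 2014.
\bibitem{rm} L.~J. Ratliff and E.~Mazumdar, ``Inverse risk-sensitive reinforcement learning,'' arXiv:1703.09842, 2017.
\bibitem{ss} U.~Segal and A.~Spivak, ``First order versus second order risk aversion,'' \emph{J.~Economic Theory}, vol.~51, pp.~111--125, 1990.
\bibitem{kw} V.~K\"obberling and P.~P. Wakker, ``An index of loss aversion,'' \emph{J.~Economic Theory}, vol.~122, pp.~119--131, 2005.
\bibitem{ip} R.~Impagliazzo and R.~Paturi, ``On the complexity of $k$-SAT,'' \emph{J.~Computer and System Sciences}, vol.~62, pp.~367--375, 2001.
\bibitem{ns} G.~Neu and C.~Szepesv\'ari, ``Apprenticeship learning using inverse reinforcement learning and gradient methods,'' in \emph{Proc.~Conf.~Uncertainty in Artificial Intelligence}, 2007.
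\bibitem{singh} S.~Singh, J.~Lacotte, A.~Majumdar, and M.~Pavone, ``Risk-sensitive inverse reinforcement learning via semi- and non-parametric methods,'' arXiv:1711.10055, 2017.
\bibitem{ccj} Z.~Cheng, A.~Coache, and S.~Jaimungal, ``Eliciting risk aversion with interactive questioning,'' arXiv:2308.08427, 2023.
\bibitem{lm} F.~Lazzati and A.~M. Metelli, ``Learning utilities from demonstrations in Markov decision processes,'' in \emph{Proc.~Int.~Conf.~Machine Learning}, 2025.
\bibitem{sk} A.~Schlaginhaufen and M.~Kamgarpour, ``Fast rates for inverse reinforcement learning,'' arXiv:2605.14599, 2026.
\bibitem{dudley} R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J.~Approximation Theory}, vol.~10, pp.~227--236, 1974.
\bibitem{dca} T.~Pham Dinh and H.~A. Le Thi, ``Convex analysis approach to d.c.\ programming: Theory, algorithms and applications,'' \emph{Acta Mathematica Vietnamica}, vol.~22, pp.~289--355, 1997.
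\bibitem{pu} F.~M. Pirani and F.~Ulus, ``Algorithms for DC programming via polyhedral approximations of convex functions,'' arXiv:2309.05487, 2023.
\bibitem{pirani} F.~M. Pirani, ``DC decompositions and cutting-plane approximation: Geometry and complexity,'' arXiv:2609.28319, 2026.
\bibitem{telgarsky} M.~Telgarsky, ``Benefits of depth in neural networks,'' in \emph{Proc.~Conf.~Learning Theory}, 2016.
\bibitem{bmm} P.~L. Bartlett, V.~Maiorov, and R.~Meir, ``Almost linear VC-dimension bounds for piecewise polynomial networks,'' \emph{Neural Computation}, vol.~10, pp.~2159--2173, 1998.
\bibitem{znl} L.~Zhang, G.~Naitzat, and L.-H. Lim, ``Tropical geometry of deep neural networks,'' in \emph{Proc.~Int.~Conf.~Machine Learning}, 2018.
\bibitem{dill} D.~Dillenberger, ``Preferences for one-shot resolution of uncertainty and Allais-type behavior,'' \emph{Econometrica}, vol.~78, pp.~1973--2004, 2010.
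\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{kulpa} W.~Kulpa, ``The Poincar\'e--Miranda theorem,'' \emph{American Mathematical Monthly}, vol.~104, pp.~545--550, 1997.
\end{thebibliography}
\end{document}
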